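# Superexponential Capacity and Its Limit in a Fault-Tolerant Autoencoder with a Fixed Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alemi and Abbara found, in a mean-field approximation, that a binary autoencoder with a random hidden layer has a capacity exponential in its expansion ratio $\Lambda$. We determine how far a better encoder can raise it. The encoder is any layer of threshold units chosen before the random patterns are drawn. The learned decoder must have margin $\kappa$ and must survive a growing number of adversarial flips of hidden units, smaller in order than the square root of the network size. For $\Lambda\ge2$ and $0<\kappa\le c\Lambda^{1/4}$, we construct an encoder that stores $\exp(c\Lambda^3/\kappa^2)$ patterns per hidden unit in the thermodynamic limit. We prove that no encoder improves this exponent by more than a factor $C\ln^3(\Lambda/\kappa)$. Here $c$ and $C$ are absolute constants. Both bounds are rigorous and concern the full network.

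---

An expansive hidden layer makes its input easier to read out. A natural measure of this benefit is the number of random patterns that a single layer of output neurons can reconstruct from the hidden activity. A random hidden layer gives one value of this number. To judge that value, one needs to know what the best hidden layer can do.

A perceptron with random labels stores two patterns per synapse [1]. Alemi and Abbara [2] applied Gardner's method to an autoencoder with fixed Gaussian encoding weights. Their mean-field capacity grows as $e^{\Lambda/\pi}$, up to a power of $\Lambda$, and their simulations of the full network indicate exponential growth at a higher rate. They imposed a margin to protect against flips of hidden units and against synaptic noise, and they raised the question of optimizing the encoder.

Later work has approached this question from several sides. Universality theorems describe readouts of independent random features [3]. Optimal shallow autoencoders have been studied for the mean squared error on Gaussian inputs [4]. Other constructions fit the encoder to the data [5], use sparse patterns [6], or store exponentially many structured states [7]. For dense random patterns and a fault-tolerant readout, we know of no earlier capacity exponent superlinear in $\Lambda$, and of no upper bound that holds for all encoders.

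In this Letter, we show that at fixed margin the optimal exponent is cubic in $\Lambda$, up to logarithmic factors.

The network has $N_v$ inputs, $N_h=\lfloor\Lambda N_v\rfloor$ hidden units and $N_v$ outputs. The patterns $\xi^1,\dots,\xi^p$ are independent and uniform in $\{\pm1\}^{N_v}$. An *encoder* is any collection of hidden units $\sigma_i(\xi)=\operatorname{sgn}(v_i\cdot\xi-\theta_i)$. It may be random, and we call it *fixed* if it is independent of the patterns. Output $j$ is $\operatorname{sgn}(w_j\cdot\sigma)$, where $w_j\ne0$ is learned. The patterns are $(\kappa,t)$*-stored* if some decoder satisfies two conditions:

1. The margin condition of Ref. [2] holds: $\xi_j^\mu\,w_j\cdot\sigma(\xi^\mu)\ge\kappa\|w_j\|_2$ for all $j,\mu$.
2. For every pattern, all outputs remain correct when any set of at most $t$ hidden units is flipped.

The second condition has to be stated once the encoder is free. A hidden layer consisting of $\lfloor\Lambda\rfloor$ copies of the input reproduces all $2^{N_v}$ patterns with margin $\sqrt{\lfloor\Lambda\rfloor}$, but $\lfloor\Lambda\rfloor$ flips destroy an output.

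Our results hold with absolute constants $c,C>0$. In the first two, we fix $\Lambda\ge2$ and $0<\kappa\le c\Lambda^{1/4}$.

**Result 1.** *Let $t=o(\sqrt{N_v})$. There is a fixed encoder with zero thresholds that $(\kappa,t)$-stores $p\le N_h\exp(c\Lambda^3/\kappa^2)$ patterns with probability tending to one as $N_v\to\infty$.*

**Result 2.** *There is a constant $t_0(\Lambda,\kappa)$ such that, for $t\ge t_0$ and every fixed encoder, $p$ patterns are $(\kappa,t)$-stored with probability at most*
$$\frac{N_h}{p}\exp\Big[C\frac{\Lambda^3}{\kappa^2}\ln^3\frac\Lambda\kappa\Big].$$

Let $\alpha_c^{\rm opt}$ be the supremum of the ratios $p/N_h$ that fixed encoders can store with probability tending to one. For every sequence $t\to\infty$ with $t=o(\sqrt{N_v})$, we obtain
$$c\,\frac{\Lambda^3}{\kappa^2}\;\le\;\ln\alpha_c^{\rm opt}\;\le\;C\,\frac{\Lambda^3}{\kappa^2}\ln^3\frac\Lambda\kappa.\tag{1}$$

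The construction uses two populations of hidden units. One copies the inputs. The other measures $N_v/R$ random sums of the inputs, which we call checks, with about $R\Lambda$ units devoted to each. To recover $\xi_j$, the decoder correlates the checks with their $j$th coefficients and uses the copies to subtract the contribution of all other inputs. No single hidden unit receives a large weight. The quantization noise that remains has variance of order $1/(R\Lambda^2)$, and the decoding weights have squared norm of order $R/\Lambda$. The margin therefore permits $R\sim\Lambda/\kappa^2$, which gives the cubic exponent. The readout follows the ideas of threshold decoding and real-valued checksums [8]. The few patterns that it misses are repaired by a small learned correction, in the spirit of Kim and Roche [9].

For the upper bound, we find inputs on which the hidden layer gives almost no linear evidence about one bit. The scales are as follows. When only a fraction $\delta$ of the inputs is free to vary, about $\sqrt\delta N_h$ hidden units lie near threshold, by an argument of Peres [10]. The effect of bit $j$ on those units can be offset by biasing the other inputs along a vector of squared length $\beta^2\approx\Lambda\sqrt\delta$. Placing this bias on the free inputs costs a factor of about $e^{-\beta^2/\delta}$ in probability. Apart from a few units that can be flipped, the rest of the layer detects the bias with a signal of only $\sqrt\Lambda\beta$. Setting this signal equal to $\kappa$ gives $\beta^2/\delta\approx\Lambda^3/\kappa^2$ again. The Supplementary Materials give the full proofs.

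Equation (1) diverges as $\kappa\to0$, and at zero margin the number of stored patterns is no longer proportional to the network size.

**Result 3.** *(a) Let $\Lambda\ge2$ and $t=\lfloor N_v^a\rfloor$ with $3/8\le a<1/2$. A fixed encoder $(0,t)$-stores $\exp(cN_v^{1-2a}/\ln N_v)$ patterns with probability tending to one.*

*(b) For $\Lambda,\kappa,t$ as in Result 2, there is a constant $C'(\Lambda,\kappa)$ such that, with probability tending to one, not even an encoder trained on the patterns can $(\kappa,t)$-store $C'N_v^3\ln N_v$ of them.*

In summary, a structured hidden layer raises the capacity exponent from linear to cubic in the expansion ratio, with the architecture and the coding level unchanged. At positive margin, no fixed encoder that tolerates a growing number of hidden flips does substantially better. The logarithmic gap in Eq. (1) remains open, as does the extension of Eq. (1) to trained encoders. Our results do not address noise in the input layer.

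---

# Supplementary Materials

## I. Notation and standard tools

Write $n=N_v$ and $m=N_h$. The letters $c,C$ denote positive absolute constants that may change between lines. Constants in $O(\cdot)$ may depend on $\Lambda$ and $\kappa$. Unmarked norms are Euclidean or operator norms. "With high probability" means with probability tending to one.

Besides the classical inequalities for independent sums and empirical processes [11], we use the following facts.

- **Littlewood–Offord inequality** [12]. Suppose at least $k$ coefficients of a sum of independent uniform signs have magnitude at least $a>0$. Then the sum lies in a given interval of length $ua$ with probability at most $C(1+u)/\sqrt k$.
- **Talagrand's inequality** [11]. A convex, $K$-Lipschitz function of independent signs differs from its median by more than $u$ with probability at most $4e^{-u^2/16K^2}$.
- **Hypercontractivity** [13]. Let $y$ have i.i.d. coordinates with a finitely supported law. Obtain $z$ by independently keeping each coordinate with probability $\rho<1$ and resampling it otherwise. There is $q\in(1,2)$, depending only on that law and on $\rho$, such that $\|\mathbb E[f(y)|z]\|_{L^2}\le\|f\|_{L^q}$ for all $f$.
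- **Averages.** Consider an average of $\Theta(n)$ i.i.d. variables, each of whose moments is bounded uniformly in $n$. It is within $n^{-1/4}$ of its mean except with probability $O(n^{-3})$, by Markov's inequality for the twelfth moment.

## II. Network construction

We prove Result 1. It suffices to take $t\ge1$ and the largest allowed $p$, so that $p\ge n$ and $p=\Theta(n)$.

### A. Encoder and initial decoder

Set $R=\Lambda/(200\kappa^2)$ and $r=\lceil n/R\rceil$. Choose $M\in[R\Lambda/10,R\Lambda/5]$, transcendental so that no ties occur below. By the assumption on $\kappa$, we have $R\ge1$ and $M\ge\Lambda^{3/2}$, and $M$ exceeds any required absolute constant.

Define $\vartheta_l=l/(M-l)$ and $q_l=\vartheta_l-\vartheta_{l-1}$. Summing over the $l$ with $0<\vartheta_l\le M^{1/10}$, put
$$Q(s)=\sum_l\frac{q_l}2\big[\operatorname{sgn}(s-\vartheta_l)+\operatorname{sgn}(s+\vartheta_l)\big],\qquad\Delta(s)=Q(s)-s.$$
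Thus $Q$ rounds toward zero on a grid, and $\Delta$ is odd. The spacings obey $q_{l+1}\le2(1+\vartheta_l)^2/M$, and $|s|\le|s|^{11}/M$ for $|s|>M^{1/10}$. Hence
$$|\Delta(s)|\le\min\Big\{|s|,\frac{2(1+|s|)^{11}}M\Big\},\qquad q_l\le8M^{-4/5},\qquad\sum_lq_l^2\le8M^{-7/10}\le\frac8\Lambda.\tag{S1}$$

Let $\Phi$ be an $r\times n$ matrix of independent uniform signs, and let $s_a=(\Phi\xi)_a/\sqrt n$. The hidden layer contains $\lfloor\Lambda/2\rfloor$ copies of every input, and the units $\operatorname{sgn}(s_a\pm\vartheta_l\xi_1)$ for all $a,l$. For large $n$ these number at most $m$; any remaining units are unused. All thresholds are zero. The sum of a $\pm$ pair equals $\operatorname{sgn}(s_a-\vartheta_l)+\operatorname{sgn}(s_a+\vartheta_l)$, so $Q(s_a)$ is a linear function of the hidden activity.

With $\Gamma=\Phi^{\mathsf T}\Phi/r$, the initial local field of output $j$ is
$$F_j=\frac{\sqrt n}r\sum_a\Phi_{aj}Q(s_a)-\sum_{k\ne j}\Gamma_{jk}\xi_k=\xi_j+\frac{\sqrt n}r\sum_a\Phi_{aj}\Delta(s_a).\tag{S2}$$
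The coefficient of each $\xi_k$ is shared equally among its copies.

Obtain $F'_j$ by deleting the terms with $|\Gamma_{jk}|>1/(10t)$. For fixed $j$, the variables $\sqrt r\,\Gamma_{jk}$, $k\neq j$, are i.i.d. with bounded moments, and $\sqrt r/t\to\infty$. So with high probability, for every $j$, we have $\sum_{k\ne j}\Gamma_{jk}^2\le2R$ and the deleted coefficients have norm $o(1)$. The $p\times n$ pattern matrix $\Xi$ has norm $O(\sqrt n)$, with high probability and in mean square. Therefore
$$\max_j\big\|(F_j'(\xi^\mu)-F_j(\xi^\mu))_\mu\big\|=o(\sqrt n).\tag{S3}$$

### B. Noise in the local fields

Fix an output $j$ and a pattern. Put $s_a'=s_a-\Phi_{aj}\xi_j/\sqrt n$. Let $A_a$ and $B_a$ be the half-sum and half-difference of $\Delta(s_a'+n^{-1/2})$ and $\Delta(s_a'-n^{-1/2})$. Then $\Delta(s_a)=A_a+\Phi_{aj}\xi_jB_a$, and
$$F_j=\xi_j\Big(1+\frac{\sqrt n}r\sum_aB_a\Big)+\frac{\sqrt n}r\sum_a\Phi_{aj}A_a.\tag{S4}$$

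The pairs $(A_a,B_a)$ are i.i.d. and do not depend on column $j$ of $\Phi$. By (S1) and the symmetry among the inputs,
$$\mathbb EA_a^2\le C/M^2,\qquad\sqrt n\,|\mathbb EB_a|=|\mathbb E\,s_a\Delta(s_a)|\le C/M\le1/16.$$
Also, $B_a$ is bounded, and $|B_a|=n^{-1/2}$ unless $s_a'$ is within $n^{-1/2}$ of some $\pm\vartheta_l$. That event has probability $O(n^{-1/2})$, so $\mathbb E|B_a|$ and $\mathbb EB_a^2$ are $O(n^{-1/2})$. We apply Bernstein's inequality to $B_a$ and $B_a^2$, and the bound on averages to $A_a^2$. With high probability, for all outputs and all $p$ patterns,
$$\frac{\sqrt n}r\Big|\sum_aB_a\Big|\le\frac18,\qquad\sum_aB_a^2=O(\sqrt n),\qquad\frac n{r^2}\sum_aA_a^2\le\frac C{R\Lambda^2}.\tag{S5}$$

We next bound the norm of the $p\times r$ matrix $\mathsf A=(A_a^\mu)$. Let $\mathsf D=(\Delta(s_a^\mu))$, which does not depend on $j$. Let $\hat\Delta(S)$ be the Fourier–Walsh coefficients of $x\mapsto\Delta(\sum_kx_k/\sqrt n)$. We have $\hat\Delta(\emptyset)=0$, and $|\hat\Delta(S)|\le\mathbb E|B_a|=O(n^{-1/2})$ otherwise. Separating the terms with a repeated row or column gives
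$$\mathbb E\operatorname{tr}(\mathsf D^{\mathsf T}\mathsf D)^2\le O(n^3)+p^2r^2\sum_S\hat\Delta(S)^4=O(n^3).$$
By (S5), $\|\mathsf A-\mathsf D\|_F=O(n^{3/4})$. So with high probability $\|\mathsf A\|\le n^{4/5}$ for every $j$.

Condition on everything except column $j$ of $\Phi$, called $\phi$, and suppose $\mathsf A$ obeys these bounds. The function
$$\phi\mapsto\Big\|\Big(\frac{\sqrt n}r|\mathsf A\phi|-\frac18\Big)_+\Big\|,$$
with absolute value and positive part taken entrywise, is convex and $O(n^{3/10})$-Lipschitz. Its mean square is at most $pe^{-cR\Lambda^2}$, by Hoeffding's inequality and (S5). Talagrand's inequality, with deviation $n^{2/5}$, permits a union bound over $j$. Combining this with (S3)–(S5), with high probability every output has a vector of deficits $d\in\mathbb R_+^p$ such that
$$\xi_j^\mu F_j'(\xi^\mu)\ge\tfrac34-d_\mu,\qquad\|d\|\le2\sqrt p\,e^{-cR\Lambda^2}.\tag{S6}$$

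### C. Learning the remaining patterns

Let $b=c_0n/\sqrt p$, with $c_0$ a small absolute constant. We claim that, with high probability,
$$\|\nu\|\le\max\Big\{\frac2n\|\Xi^{\mathsf T}\nu\|_1,\ \frac{\|\nu\|_1}b\Big\}\qquad\text{for all }\nu\in\mathbb R^p.\tag{S7}$$

The argument follows Ref. [14]. Let $W$ be the supremum of $(\mathbb E\|\Xi^{\mathsf T}\nu\|_1-\|\Xi^{\mathsf T}\nu\|_1)/n$ over $\|\nu\|\le1$, $\|\nu\|_1\le b$. Symmetrization and contraction give $\mathbb EW\le2n^{-1/2}\mathbb E\sup_\nu\nu\cdot g$, where each $g_\mu$ is a normalized sum of $n$ signs. For any $u>0$,
$$\mathbb E\sup_\nu\nu\cdot g\le ub+\mathbb E\|(|g|-u)_+\|\le ub+\sqrt{3p}/u,$$
since $\mathbb Eg_\mu^4\le3$. Optimizing $u$ gives $\mathbb EW\le4(\sqrt3c_0)^{1/2}\le1/10$. The Efron–Stein inequality over the columns of $\Xi$ gives $\operatorname{Var}W\le4\mathbb E\|\Xi\|^2/n^2\to0$. Khintchine's inequality gives $\mathbb E\|\Xi^{\mathsf T}\nu\|_1\ge n\|\nu\|/\sqrt2$. These three estimates prove (S7).

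Since $R\Lambda^2=\Lambda^3/(200\kappa^2)$, the bound on $p$ and (S6) imply $\|d\|\le b/4$, provided the constant in Result 1 is small enough. For a probability vector $\nu$, put $\tilde\nu_\mu=\nu_\mu\xi_j^\mu$. Applying (S7) to $\tilde\nu$ gives $\nu\cdot d\le\max\{n^{-1/2}\|\Xi^{\mathsf T}\tilde\nu\|_1,1/4\}$. By the minimax theorem,
$$\max_{\|h\|_\infty\le n^{-1/2}}\min_\mu\big(\xi_j^\mu\,h\cdot\xi^\mu-d_\mu\big)=\min_\nu\big(n^{-1/2}\|\Xi^{\mathsf T}\tilde\nu\|_1-\nu\cdot d\big)\ge-\tfrac14.$$

Take a maximizing $h$, and let $w_j$ implement $F_j'+h\cdot\xi$. Then $\xi_j^\mu w_j\cdot\sigma(\xi^\mu)\ge1/2$ for every $\mu$. By (S1) and $\lfloor\Lambda/2\rfloor\ge\Lambda/4$,
$$\|w_j\|^2\le\frac{4R}\Lambda+\frac{4(\sqrt{2R}+1)^2}\Lambda\le\frac{28R}\Lambda<\frac1{4\kappa^2},$$
so the margin condition holds. Every weight has magnitude at most $1/(10t)+O(n^{-1/2})\le1/(5t)$. Thus $t$ flips change a field by at most $2/5$. This proves Result 1. ∎

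## III. Computing the response of the hidden layer to biased inputs

From now on the encoder is arbitrary, with $m\le\Lambda n$. For $z\in[-1,1]^n$, let $P_z$ be the product measure on $\{\pm1\}^n$ with mean $z$. Extend functions multilinearly by $f(z)=\mathbb E_{P_z}f$. The matrix $\nabla\sigma(z)$ has size $m\times n$, and its $k$th column does not depend on $z_k$.

A *restriction* is a vector of i.i.d. coordinates, each equal to $0$ with probability $\delta$ and otherwise a uniform sign. Its zero coordinates are *free*. Set
$$\ell=\ln(1/\delta),\qquad\beta^2=\Lambda\sqrt{\delta\ell},\qquad\rho=1-\delta^3.$$
We take $1/\delta$ to be the least integer above $10^3$ with $\Lambda\ell^2\beta^2\le c_1\kappa^2$, for a small absolute constant $c_1$. Then $\beta^2\le c_1$, and
$$1\le\beta^2/\delta\le C\Lambda^3\kappa^{-2}\ln^3(\Lambda/\kappa).\tag{S8}$$
The absolute constants in Lemmas 2 and 3 do not depend on $c_1$.

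Responses are measured in the norm
$$\|x\|_\tau=\sup\{w\cdot x:\|w\|\le1,\ \|w\|_\infty\le\tau\}\le\min\{\|x\|,\tau\|x\|_1\}.$$

### A. Linearity of the response

**Lemma 1.** *Let $z$ be a restriction. Let $D(z)$ be an $n\times n$ matrix with $\|D\|\le A$ whose columns satisfy $\rho z+d_j\in[-1,1]^n$. Put $\mathcal R_jf=f(\rho z+d_j)-f(\rho z)-\nabla f(\rho z)d_j$. For fixed $\Lambda,\delta,A$,*
$$\frac1n\sum_j\mathbb E\|\mathcal R_j\sigma\|_\tau\to0\qquad(\tau\to0),$$
*uniformly in $n$, $D$ and the encoder.*

*Proof. Step 1: an $L^2$ bound.* Expand $f$ in the orthonormal product basis of $L^2(P_{\rho z})$. With $\bar D=\operatorname{diag}(1-\rho^2z_k^2)^{-1/2}D$,
$$\mathcal R_jf=\sum_{|S|\ge2}\hat f(S)\prod_{k\in S}\bar D_{kj}.$$
The $n\times n$ Gram matrix of these functionals is dominated by $\sum_{s\ge2}(\bar D^{\mathsf T}\bar D)^{\circ s}/s!$, where $\circ s$ is the entrywise power. Indeed, tuples with repeated indices only add positive semidefinite terms. An entrywise power is a principal submatrix of a tensor power, and $\|\bar D\|^2\le A^2/\delta^3$. Hence
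$$\sum_j|\mathcal R_jf|^2\le e^{A^2/\delta^3}\,\mathbb E_{P_{\rho z}}|f|^2.\tag{S9}$$

*Step 2: an $\ell_1$ bound for plane waves.* Let $f(x)=e^{i\omega\cdot x}$, and fix a column $d$. For $0\le u\le1$,
$$f(\rho z+ud)=\prod_k\varphi_k(u),\qquad\varphi_k(u)=\cos\omega_k+i(\rho z_k+ud_k)\sin\omega_k,\qquad|\varphi_k|\le1.$$
Put $V=\sum_k\omega_k^2d_k^2\le4\|\omega\|^2$.

The factors with $|\omega_k|\le1$ have modulus at least $1/2$. The logarithm of their product has second derivative at most $4V$ in modulus. Its first derivative at $0$ is $b\cdot d$, where $\|b\|\le2\|\omega\|$ and $b$ does not depend on $d$. The product of the other factors has first and second derivatives bounded by $\|\omega\|\sqrt V$ and $\|\omega\|^2V$.

By Taylor's theorem, the remainder is at most $|b\cdot d|^2+V$ times a constant depending only on $\|\omega\|$. The sum of $|b\cdot d|^2+V$ over the columns is at most $5A^2\|\omega\|^2$. Thus $\sum_j|\mathcal R_jf|$ is bounded in terms of $A$ and $\|\omega\|$ alone.

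*Step 3: approximation by plane waves.* We use a head–tail decomposition of the kind in Ref. [15]. Let $f=\operatorname{sgn}(v\cdot x-\theta)$. We may perturb the parameters and reorder the inputs so that $|v_1|\ge|v_2|\ge\dots>0$. Fix an integer $K$. If $n>K$, let $s$ be the norm of $(v_k)_{k>K}$ and write
$$f=\operatorname{sgn}\big(Z+h(x_1,\dots,x_K)\big),\qquad Z=\sum_{k>K}v_kx_k/s.$$
Then $\Pr(|Z+h|\le K^{-1/4})\le CK^{-1/4}$. If $|v_K|\ge K^{-1/4}s$, this is the Littlewood–Offord inequality for $h$. Otherwise it is the Berry–Esseen theorem for $Z$. Also $\Pr(|Z|>K)\le K^{-2}$.

For each value of $h$, choose a $4K$-periodic, $K$-Lipschitz function of $Z$, bounded by $1$, that agrees with $f$ outside these two events. A Fejér mean whose degree depends only on $K$ approximates it uniformly within $1/K$. Expand the dependence on $x_1,\dots,x_K$ in monomials and use $x_k=-ie^{i\pi x_k/2}$. When $n\le K$, this expansion alone suffices.

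It follows that $f$ is within any prescribed $\varepsilon$, in $L^2$ of the uniform measure, of a real combination $\tilde f$ of plane waves. The norms of its frequencies and the sum of its absolute coefficients are bounded in terms of $\varepsilon$ alone.

Apply Step 2 to each $\tilde\sigma_i$, and (S9) to $\sigma_i-\tilde\sigma_i$. The average of $P_{\rho z}$ over $z$ is uniform, so
$$\frac1n\sum_j\mathbb E\|\mathcal R_j\sigma\|_\tau\le\tau\Lambda\,C(\varepsilon,A)+\varepsilon\sqrt\Lambda\,e^{A^2/2\delta^3}.$$
Let $\tau\to0$ and then $\varepsilon\to0$. ∎

### B. Structure of the response matrix

**Lemma 2.** *Let $y$ be a restriction and $X=\nabla\sigma(\rho^2y)$. There is a decomposition $X=H+T+E$ with the following properties.*

- *The entries of $H$ lie in $[-1,1]$, and at most $\delta^{-2}$ are nonzero in any row or column.*
- *Every row of $H$ satisfies $\mathbb E\|H_i\|\le C\ell$.*
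- *$\mathbb E[\operatorname{rank}T+\|E\|_F^2]\le C\beta^2n$.*

*Proof.* Consider one unit $f$, with weights ordered as above. Its Fourier–Walsh expansion gives
$$\mathbb E\|\nabla f(\rho^2y)-\nabla f(y)\|^2\le\max_{s\ge1}s(1-\delta)^{s-1}(2\delta^3s)^2\le C\delta^3.$$
We put this difference in $E$ and decompose $\nabla f(y)$.

Let $k^*$ be the first free index, or $n+1$ if there is none. Put $s(y)^2=\sum_{y_k=0}v_k^2$ and $K=5\sqrt\ell$. Call the unit *near* if $|v\cdot y-\theta|<Ks(y)$. Entries with $k<k^*$ go to $H$. The others go to $T$ if the unit is near, and to $E$ otherwise.

*The matrix $T$.* Following Peres [10], partition the inputs randomly into $1/\delta$ blocks, assign uniform signs, and free one block chosen uniformly. This produces a restriction. Given the partition, order the blocks by decreasing weight norm $s_b$, and suppose block $b$ is freed. Each earlier block sum has magnitude at least $s_b/2$ with probability at least $3/16$, by the Paley–Zygmund inequality. Except with probability $C/b$, at least $(b-1)/8$ of them do. Conditional on the magnitudes, the signs of the block sums are independent. The Littlewood–Offord inequality then bounds the probability of being near by $CK/\sqrt b$. Averaging over $b$ gives $CK\sqrt\delta$. So the expected number of nonzero rows of $T$ is at most $C\beta^2n$.

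*The matrix $E$.* Let $\mathcal F$ be the set of restrictions with $|v\cdot y-\theta|\ge Ks(y)/2>0$. If the unit is not near and $k\ge k^*$, then $|v_k|\le s(y)$. Freeing coordinate $k$ therefore gives a member of $\mathcal F$, and it leaves $\partial_kf$ unchanged. Hence these entries have expected squared norm at most
$$\frac1\delta\mathbb E\Big[\mathbf1_{\mathcal F}\sum_{y_k=0}(\partial_kf(y))^2\Big]\le\frac1\delta\mathbb E\big[\mathbf1_{\mathcal F}\operatorname{Var}_{P_y}f\big]\le\frac4\delta e^{-K^2/8}\le4\delta^2,$$
by the inequalities of Bessel and Hoeffding.

*The matrix $H$.* At a vertex $x$, the derivatives with $2^l\le k<2^{l+1}$ vanish unless $|v\cdot x-\theta|\le2|v_{2^l}|$. For uniform $x$ this has probability at most $C2^{-l/2}$. So this group of derivatives has expected norm at most $C$, and by Jensen's inequality the same holds at $y$. At most $C\ell$ groups cover $k\le\delta^{-2}$. The later entries contribute at most $\sum_{k>\delta^{-2}}(1-\delta)^k\le1$. Thus $\mathbb E\|H_i\|\le C\ell$.

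Finally, $H$ has at most $m/\delta$ nonzero entries on average. Move to $T$ every row and column with more than $\delta^{-2}$ of them. This raises the expected rank by at most $2\delta m$. ∎

## IV. Capacity bound for an arbitrary fixed encoder

### A. Input directions that the hidden layer barely detects

**Lemma 3.** *There are $\gamma_0(\Lambda,\kappa)>0$ and an $n\times n$ matrix $U(y)$ with $\|U\|\le2$ whose diagonal entries $\chi_j\in\{0,1\}$ satisfy $\sum_j\mathbb E\chi_j\ge n/2$. For each $j$, its $j$th column $u$ satisfies*
$$\|u-\chi_je_j\|\le\frac{\chi_j}3,\qquad\sum_{k:|u_k|\le\gamma_0}u_k^2\le C\beta^2\chi_j,\qquad\|\mathbb E[Xu]\|_\tau\le\frac\kappa{20}+O(\tau).\tag{S10}$$

*Proof.* Let $\Omega=\operatorname{diag}(1+\|H_i\|)$ and $\lambda=c/(\Lambda\ell)$. Put
$$Y=\sqrt\lambda\,\Omega^{-1/2}X,\qquad Y_0=\sqrt\lambda\,\Omega^{-1/2}H.$$
For small $c$, Lemma 2 gives $\mathbb E\|Y_0\|_F^2\le n/100$.

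Let $\Pi(Y)$ be the orthogonal projection of $\mathbb R^{n+m}$ onto the graph of $Y$. Its first $n$ columns are
$$J(Y)=\begin{pmatrix}G\\YG\end{pmatrix},\qquad G=(I+Y^{\mathsf T}Y)^{-1}.$$
Two such projections $\Pi=\Pi(Y)$ and $\Pi'=\Pi(Y')$ satisfy
$$\|\Pi-\Pi'\|_F^2=2\|(I-\Pi')\Pi\|_F^2,\qquad(I-\Pi')\Pi=(I-\Pi')\begin{pmatrix}0&0\\Y-Y'&0\end{pmatrix}\Pi.$$
Their squared distance is therefore at most $2\min\{\operatorname{rank}(Y-Y'),\|Y-Y'\|_F^2\}$. Removing $T$ and $E$ in turn gives
$$\mathbb E\|J(Y)-J(Y_0)\|_F^2\le C\beta^2n.\tag{S11}$$
In particular, $\mathbb E\operatorname{tr}(I-G)\le n/100+C\beta n\le n/50$.

We have $\|Y_0\|\le\delta^{-2}$. Approximate $1/(1+x)$ on $[0,\delta^{-4}]$ by a polynomial. Since $Y_0$ has sparse rows and columns, $J(Y_0)$ is then within $\beta$, in operator norm, of a matrix with at most $k_0$ nonzero entries per column. Here $k_0$ depends only on $\Lambda,\kappa$. Let $\beta_j$ be the norm of column $j$ of $J(Y)$ after its $k_0$ entries of largest magnitude are deleted. By (S11), $\sum_j\mathbb E\beta_j^2\le C\beta^2n$.

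Let $\chi_j$ indicate that $G_{jj}\ge9/10$ and $\beta_j\le C'\beta$. For a large absolute $C'$, Markov's inequality gives $\sum_j\mathbb E\chi_j\ge n/2$. Define the $j$th column of $U$ as $u=\chi_jGe_j/G_{jj}$. Since $G^2\preceq G\preceq I$, we have $\|U\|\le2$ and $\|u\|^2\le10\chi_j/9$. This gives the first bound in (S10). The second holds with $\gamma_0=\beta/\sqrt{k_0}$.

For the third, write $Yu=x+x'$, where $x$ has at most $k_0$ nonzero entries, $\|x\|\le2$ and $\|x'\|\le C\beta$. Then $Xu=\lambda^{-1/2}\Omega^{1/2}(x+x')$. Since $\Omega_{ii}\le1+1/\delta$, the first part has $\ell_1$ norm $O(1)$ and contributes $O(\tau)$. For the second part, the Cauchy–Schwarz inequality gives
$$\frac1\lambda\|\mathbb E\,\Omega^{1/2}x'\|^2\le\frac1\lambda\sum_i\mathbb E\Omega_{ii}\;\mathbb E(x_i')^2\le C\Lambda\ell^2\beta^2\le(\kappa/20)^2,$$
when $c_1$ is small. ∎

### B. Moving the bias to the free inputs

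Obtain a restriction $z$ from $y$ by independently resampling each coordinate with probability $\delta^3$. Define
$$\zeta_k=\frac{\mathbf1\{z_k=0\}}{\Pr(z_k=0\,|\,y_k)}.$$
Then $0\le\zeta_k\le\delta^{-4}$, $\mathbb E[\zeta_k|y]=1$ and $\mathbb E[\zeta_k|z]=\mathbf1\{z_k=0\}/\delta$. The $\zeta_k$ are independent conditional on either $y$ or $z$.

Fix $0<\gamma\le\gamma_0$. For the $j$th column $u$ of $U$, define the deterministic set
$$I_j=\{j\}\cup\{k:\Pr(|u_k|>\gamma)>\gamma\}.$$
Since $\|U\|\le2$, each $I_j$ has at most $1+4\gamma^{-3}$ elements, and each $k$ belongs to at most that many sets. Define $g(z)$ by
$$g_k=\mathbb E[u_k|z]\quad(k\in I_j),\qquad g_k=\mathbb E[\zeta_ku_k|z]\quad(k\notin I_j).$$
Outside $I_j$, this vector is supported on the free coordinates of $z$. Conditional on $y$, the vector $\partial_k\sigma(\rho z)$ is independent of $\zeta_k$ and has mean $\partial_k\sigma(\rho^2y)$. Therefore
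$$\mathbb E[\nabla\sigma(\rho z)\,g]=\mathbb E[Xu].\tag{S12}$$
Write $\bar\chi=g_j=\mathbb E[\chi_j|z]$, and let $g^{\rm out}$ be the part of $g$ outside $I_j$.

**Lemma 4.** *There is $\varepsilon=\varepsilon(\gamma,\Lambda,\kappa)>0$, tending to zero with $\gamma$, such that with probability at least $1-\varepsilon$,*
$$\|g^{\rm out}\|_\infty\le\varepsilon,\qquad\|g^{\rm out}\|\le C\beta\delta^{-1/2}\bar\chi+\varepsilon.\tag{S13}$$

*Proof.* For $k\notin I_j$, write $u_k=u_k'+u_k''$ according to whether $|u_k|\le\gamma$ or $|u_k|>\gamma$. Split $g^{\rm out}=g'+g''$ accordingly. Each $u_k''$ is nonzero with probability at most $\gamma$. Hypercontractivity and Hölder's inequality give
$$\mathbb E\|g''\|^2\le\delta^{-8}\sum_k\|u_k''\|_{L^q}^2\le\delta^{-8}\gamma^{2/q-1}\to0.$$

Clearly $\|g'\|_\infty\le\delta^{-4}\gamma$. Put $x_k=\mathbb E[\zeta_k(u_k')^2|z]$ and $b_k=\operatorname{Cov}(\zeta_k,\chi_j|z)$. Since $u=\chi_ju$, the Cauchy–Schwarz inequality gives
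$$(g_k')^2\le\mathbb E[\zeta_k\chi_j|z]\,x_k\le(\bar\chi/\delta+b_k)\,x_k.$$
We have $\|x\|\le\delta^{-4}\gamma$, and Bessel's inequality gives $\|b\|\le\delta^{-4}$. By (S10), $\sum_kx_k\le C\beta^2\bar\chi+Z$, where
$$Z=\mathbb E\Big[\sum_k(\zeta_k-1)(u_k')^2\,\Big|\,z\Big].$$
Conditional on $y$, the summands are independent and centered, so $\mathbb EZ^2\le\delta^{-8}\gamma^2$. Altogether,
$$\|g'\|^2\le C\beta^2\bar\chi^2/\delta+|Z|/\delta+\delta^{-8}\gamma.$$
Markov's inequality completes the proof. ∎

### C. A distribution of inputs that hides one bit

Take $\gamma$ small enough that $\varepsilon<1$. For each $j$, define a weight $a(z)=\bar\chi+\varepsilon$ when (S13) holds, and $a(z)=\delta^{-4}$ otherwise. Put
$$d=e_j+(g-\bar\chi e_j)/a.$$
By (S10) and (S13), in both cases $\|d\|_\infty\le1$ and $\|d\|^2\le C\beta^2/\delta$.

Let $z^0$ be $\rho z$ with the coordinates in $I_j$ set to zero. Then $d$ is supported where $z^0$ vanishes, so the measures $P_{z^0\pm d}$ exist. Under them, $\xi_j=\pm1$ respectively. Let $\psi_j$ be the density of
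$$\mathbb E_z\big[\tfrac a2(P_{z^0+d}+P_{z^0-d})\big]$$
with respect to the uniform measure. Its mass is $\mathbb E\psi_j=\mathbb Ea\ge\mathbb E\chi_j$.

If we draw $z$ and then $\xi\sim P_{z^0}$, the marginal law of $\xi$ is uniform, because $I_j$ is deterministic. Under this joint law, $\psi_j(\xi)$ is the conditional expectation of $\frac a2\sum_\pm\prod_k(1\pm d_k\xi_k)$ given $\xi$. Jensen's inequality gives
$$\mathbb E\psi_j^2\le\delta^{-8}\exp(C\beta^2/\delta).\tag{S14}$$

To apply Lemma 1, we need the matrices with columns $z^0-\rho z\pm d$ to have norms bounded in terms of $\gamma,\Lambda,\kappa$. Let $U_I$ retain the entries $U_{kj}$ with $k\in I_j$. Both $U_I$ and the matrix with columns $z^0-\rho z$ have bounded entries, with boundedly many nonzero in each row and column. The matrix with columns $g$ is $\mathbb E[U_I+\operatorname{diag}(\zeta)(U-U_I)\,|\,z]$, and $a\ge\varepsilon$. The required bound follows.

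We now have
$$\mathbb E[\psi_j\xi_j\sigma]=\mathbb E\big[\tfrac a2\big(\sigma(z^0+d)-\sigma(z^0-d)\big)\big].$$
Linearize at $\rho z$, and use (S12) together with $ad=g+(a-\bar\chi)e_j$. This gives
$$\mathbb E[\psi_j\xi_j\sigma]=\mathbb E[Xu]+\mathbb E[(a-\bar\chi)\,\partial_j\sigma(\rho z)]+\text{remainder}.\tag{S15}$$

The first term is bounded by (S10). For the second, $\mathbb E(a-\bar\chi)^2\le\varepsilon^2+\delta^{-8}\varepsilon$ and
$$\mathbb E\|\nabla\sigma(\rho z)\|_F^2\le m\max_{s\ge1}s(1-\delta)^{s-1}\le m/\delta.$$
Its norm, averaged over $j$, therefore tends to zero with $\gamma$. For fixed $\gamma$, the average $\tau$-norm of the remainder tends to zero with $\tau$, by Lemma 1 and $a\le\delta^{-4}$. Choosing first $\gamma$ and then $\tau$, depending only on $\Lambda,\kappa$, we obtain
$$\sum_j\|\mathbb E[\psi_j\xi_j\sigma]\|_\tau\le\frac{\kappa n}{10},\qquad\sum_j\mathbb E\psi_j\ge\frac n2.$$

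Some $j$ therefore satisfies $\mathbb E\psi_j-(4/\kappa)\|\mathbb E[\psi_j\xi_j\sigma]\|_\tau\ge1/10$. Put $\psi=\psi_j/\mathbb E\psi_j$. By (S8) and (S14), with $L=C\Lambda^3\kappa^{-2}\ln^3(\Lambda/\kappa)$,
$$\psi\ge0,\qquad\mathbb E\psi=1,\qquad\mathbb E\psi^2\le e^L,\qquad\|\mathbb E[\psi\xi_j\sigma]\|_\tau\le\kappa/4.\tag{S16}$$
Both $j$ and $\psi$ are determined by the encoder, without reference to the patterns.

### D. From the distribution to the capacity

Take $t_0=\lceil\tau^{-2}\rceil$, and suppose the patterns are $(\kappa,t)$-stored with $t\ge t_0$. Normalize $\|w_j\|=1$. Obtain $w$ by setting its $t_0$ entries of largest magnitude to zero, so that $\|w\|_\infty\le\tau$. The field $w\cdot\sigma$ is the average of the original field and the field after those units are flipped. The two storage conditions therefore give
$$\xi_j^\mu\,w\cdot\sigma(\xi^\mu)\ge\kappa/2\qquad\text{for all }\mu.\tag{S17}$$

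Let $\hat{\mathbb E}$ denote the average over the $p$ patterns. Equations (S16) and (S17) imply
$$\frac\kappa2\hat{\mathbb E}\psi\le\frac\kappa4+\big\|(\hat{\mathbb E}-\mathbb E)[\psi\xi_j\sigma]\big\|.$$
So either $\hat{\mathbb E}\psi\le3/4$, or the last norm is at least $\kappa/8$. Conditional on the encoder, Chebyshev's inequality bounds the probability of this by $(16+64m/\kappa^2)e^L/p$. Enlarging the constant in $L$ proves Result 2. ∎

## V. Zero margin and trained encoders

For Result 3(a), use the encoder of Sec. II A with $r=\lceil100t^2\ln n\rceil$ and $R=n/r$. Use the decoder (S2) without deletion or correction.

By Hoeffding's inequality, with high probability $|\Gamma_{jk}|<1/(4t)$ for all $j\ne k$. By (S1), the weights on the check units are $O(\sqrt n\,M^{-4/5}/r)=O(n^{-3/10}t^{-2/5})=o(1/t)$. So $t$ flips change a field by less than $1/2$.

For a fixed pattern, the variables $\Phi_{aj}\Delta(s_a)$ are i.i.d. By (S1), their $k$th absolute moments are at most $k!\,C^k/M^2$ for $k\ge2$. Also $|\mathbb EF_j-\xi_j|\le C/M$. Bernstein's inequality gives
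$$\Pr\big(|F_j-\xi_j|>\tfrac12\big)\le2\exp\big[-c\min\{rM^2/n,\ r/\sqrt n\}\big]\le2e^{-cn/r},$$
where we used $M\ge n/(5r)$ and $r\ge n^{3/4}$. A union bound over outputs and patterns proves part (a).

For Result 3(b), consider the sets $\{\xi:\xi_jw\cdot\sigma(\xi)<\kappa/2\}$, over all encoders, all $w$ and all $j$. Applying the counting bound for halfspaces to each unit, these sets induce at most $\mathcal N=\exp[O(n^2\ln p)]$ dichotomies on $2p$ points. For $p\ge8/\eta$, the probability that one of them has measure at least $\eta$ and contains no pattern is at most $2\mathcal N2^{-\eta p/2}$ [16].

If some encoder stores the patterns, take its $j$ and $\psi$ from (S16), and $w$ from (S17). The corresponding set contains no pattern. If its measure is $\eta$, the Cauchy–Schwarz inequality gives
$$\frac\kappa4\ge\mathbb E[\psi\,\xi_jw\cdot\sigma]\ge\frac\kappa2-(\sqrt m+\kappa)\sqrt{\eta e^L}.$$
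Hence $\eta\ge c'(\Lambda,\kappa)/n$. For $p=\lceil C'n^3\ln n\rceil$ with $C'$ large enough, the probability that such a set exists tends to zero. This proves part (b). ∎
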